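# Eliminating the RLT Matrix for All Monotone Liftings: A Characterization of Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** *Selvi, den Hertog and Wiesemann showed that, over the probability simplex, the matrix variable of the Reformulation-Linearization Technique (RLT) can be replaced by $\operatorname{diag}(x)$ whenever the non-concave part of the objective has a monotone lifting. We determine all compact convex feasible regions that allow a substitution of this kind. Let the region be a base of a proper cone in $\mathbb R^n$, and let RLT use all pairwise products of valid linear inequalities. We prove that a single substitution $X=\Phi(x)$ is optimal for all monotone liftings and all additional concave terms if and only if the cone is symmetric. In that case $\Phi$ is explicit, the usual linear matrix inequality is redundant, and the relaxation reduces to a convex problem in $n$ variables. This covers simplices, ellipsoids and spectraplexes. Sufficiency adapts Woronowicz's maximality theorem for self-polar forms. Our main contribution is necessity, which needs only quadratic objectives and assumes neither smoothness nor any symmetry of the region.*

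**Keywords** Reformulation-Linearization Technique · Global Optimization · Symmetric Cones · Euclidean Jordan Algebras

## 1 Introduction

This paper concerns the problem

$$
\sup_x\ f(x)+g(x)\quad\text{s.t.}\quad x\in P:=\{x\in K:\ h^\top x=1\}.\tag{1}
$$

Here $K\subseteq\mathbb R^n$ is a proper (closed, convex, pointed and full-dimensional) cone, $h$ is an interior point of the dual cone $K^*$, $g$ is concave, and $f$ need not be concave. Every convex body takes the form $P$ once a coordinate equal to one is appended to its points.

The Reformulation-Linearization Technique (RLT) [15] multiplies valid linear constraints in pairs and writes a matrix variable $X$ in place of $xx^\top$. For problem (1), the resulting constraints are

$$
X\in\mathcal R(x):=\{X\in\mathbb S^n:\ Xh=x,\ \ a^\top Xb\ge0\ \ \forall a,b\in K^*\}.\tag{2}
$$

Given a concave function $f'$ with $f'(xx^\top,x)=f(x)$, the RLT relaxation is

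$$
\sup_{X,x}\ f'(X,x)+g(x)\quad\text{s.t.}\quad x\in P,\ \ X\in\mathcal R(x).\tag{3}
$$

If $P$ is a polytope, (2) is equivalent to the usual finite RLT system. Otherwise it is semi-infinite. Adding the linear matrix inequality (LMI) $X\succeq xx^\top$ gives the RLT/SDP relaxation [1].

Selvi, den Hertog and Wiesemann [14, Theorem 1] treat the probability simplex. They prove that if $f'$ is monotone in $X$ for the semidefinite order, then (3) has an optimal solution with $X=\operatorname{diag}(x)$. The matrix variable, the RLT constraints and the LMI can then all be dropped. The same substitution works for every such objective, so its existence is a property of the feasible region alone.

We identify the regions with this property: **an objective-independent substitution exists if and only if $K$ is a symmetric cone** (Theorem 2). The substitution is the quadratic representation of $x^{1/2}$ in the associated Euclidean Jordan algebra, which equals $\operatorname{diag}(x)$ for the orthant. The theorem of [14] therefore extends to ellipsoids, to spectraplexes and to the bases of all other symmetric cones, and to no further convex body. The result concerns the structure of (3), not its tightness, and it does not cover stronger product constraints such as those of [2].

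Within optimization, the closest work is [14]. Qiu and Yıldırım [13] describe the vertices of the RLT polytope of a simplex and give conditions for exactness on individual quadratic programs. Goemans and Tunçel [10] study the redundancy of the LMI in lifts of binary problems.

The sufficiency half of our theorem has its source in operator algebra. Woronowicz [17] proved that a self-polar form dominates the other positive forms with the same marginal, and Haagerup and Hanche-Olsen [11] developed self-polar forms for Jordan algebras. Theorem 1 below applies this idea to (2), where $X$ may be indefinite. A related statement is the optimality of the identity channel in quantum self-transport [7, Corollary 1].

To our knowledge, the converse is new. Earlier characterizations of Jordan state spaces assume, for example, transitive groups of symmetries [5, 6], or perfectly correlated copies together with reversible filters [16]. Homogeneity is also known to follow when every interior point is the marginal of an order isomorphism from $K^*$ onto $K$ [4]. Our hypothesis supplies no automorphism or isomorphism, and the proof has to construct them.

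Section 2 expresses the substitution property in terms of the semidefinite order and establishes it for symmetric cones. Section 3 proves the converse. Appendix A treats the Cartesian product of two regions.

**Notation.** $\mathbb S^n$ is the space of symmetric $n\times n$ matrices, $\succeq$ is the semidefinite order, and $|\cdot|$ is the Euclidean norm. We write $a(x)=a^\top x$ and $X(a,b)=a^\top Xb$. For $x\in K$, $\operatorname{face}(x)$ is the smallest face of $K$ containing $x$, and $[x]=xx^\top/h(x)$, with $[0]=0$. An *atom* is an extreme point of $P$. A change of coordinates acts by $x\mapsto Mx$ on points, $a\mapsto M^{-\top}a$ on functionals and $X\mapsto MXM^\top$ on matrices. It preserves (2) and $\succeq$.

## 2 RLT and RLT/SDP over Symmetric Cones

We take $f'$ and $g$ to be upper semicontinuous throughout. The first definition is that of [14], with $K$ in place of the orthant.

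**Definition 1** A *monotone lifting* of $f$ is a concave function $f':\mathbb S^n\times K\to\mathbb R\cup\{-\infty\}$ such that $f'(xx^\top,x)=f(x)$, and such that $X'\succeq X$ implies $f'(X',x)\ge f'(X,x)$.

**Definition 2** A map $\Phi:P\to\mathbb S^n$ is a *substitution rule* if, for every monotone lifting $f'$ and every concave $g$, problem (3) has an optimal solution of the form $(\Phi(x^*),x^*)$.

The inequalities in (2) say that $XK^*\subseteq K$. We record some consequences.

**Lemma 1** *Let $x,y\in K$ and $t>0$.*

1. *We have $[x]\in\mathcal R(x)$, $\mathcal R(tx)=t\mathcal R(x)$ and $\mathcal R(x)+\mathcal R(y)\subseteq\mathcal R(x+y)$.*
2. *Every $X\in\mathcal R(x)$ has its range in $\operatorname{span}\operatorname{face}(x)$.*
3. *If $x_\nu\to x$ and $X_\nu\in\mathcal R(x_\nu)$, then a subsequence of $(X_\nu)$ converges to an element of $\mathcal R(x)$.*

*Proof* The first statement is immediate. Given $a\in\mathbb R^n$, choose $s>0$ with $sh\pm a\in K^*$. For $X\in\mathcal R(x)$, the vectors $sx\pm Xa$ lie in $K$ and sum to $2sx$. They therefore lie in $\operatorname{face}(x)$, and they stay bounded when $x$ does. Since the constraints (2) are closed, the other two statements follow. $\square$

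We call $X\in\mathcal R(x)$ *greatest* if $X\succeq X'$ for all $X'\in\mathcal R(x)$.

**Proposition 1** *The following are equivalent.*

1. *$P$ has a substitution rule.*
2. *Some map $\Phi$ meets the requirement of Definition 2 for all instances in which $f'(X,x)=X(a,a)$ for some $a\in\mathbb R^n$ and $g$ is a concave quadratic.*
3. *$\mathcal R(x)$ has a greatest element for every $x\in K$.*

*In that case the greatest elements form a substitution rule.*

*Proof* Assume the third statement. Problem (3) has an optimal solution $(X^*,x^*)$ by Lemma 1. By monotonicity, it stays optimal when $X^*$ is replaced by the greatest element of $\mathcal R(x^*)$. This gives the first statement, which implies the second.

Assume the second statement, and fix $a\in\mathbb R^n$ and a relative interior point $\bar x$ of $P$. The function $\theta(x)=\max\{X(a,a):X\in\mathcal R(x)\}$ is concave, so it has a supergradient $s$ at $\bar x$. For $g(x)=-s(x)-|x-\bar x|^2$, every optimal solution has $x^*=\bar x$. Hence $\Phi(\bar x)\in\mathcal R(\bar x)$ and $\Phi(\bar x)(a,a)=\theta(\bar x)$. Since $a$ was arbitrary, $\Phi(\bar x)$ is greatest. By scaling, greatest elements exist throughout $\operatorname{int}K$.

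Now let $x\in K$, $x'\in\operatorname{int}K$ and $\eta>0$. The greatest element of $\mathcal R(x+\eta x')$ dominates $X+\eta[x']$ for every $X\in\mathcal R(x)$. Any limit point as $\eta\downarrow0$ is greatest in $\mathcal R(x)$. $\square$

A proper cone is *symmetric* if it is self-dual for some inner product and its linear automorphisms act transitively on its interior. By the Koecher–Vinberg theorem [9, Chapter III] and transitivity, we can then choose coordinates in which $K=K^*$ is the cone of squares of a Euclidean Jordan algebra $(\mathbb R^n,\circ)$, $x^\top y=\operatorname{tr}(x\circ y)$, and $h$ is the unit $e$. The quadratic representation
$$Q(y)a=2y\circ(y\circ a)-y^2\circ a$$
is a symmetric matrix with $Q(y)e=y^2$. For $y\in\operatorname{int}K$, it is positive definite and maps $K$ onto $K$.

**Theorem 1** *If $K$ is symmetric, then $\Phi(x)=Q(x^{1/2})$ is the greatest element of $\mathcal R(x)$ for every $x\in K$. In particular, it is a substitution rule.*

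*Proof* Let $x\in\operatorname{int}K$. The facts above give $\Phi(x)\in\mathcal R(x)$. For $X\in\mathcal R(x)$, the matrix $M=\Phi(x)^{-1}X$ maps $K$ into $K$ and fixes $e$. It therefore maps the compact neighborhood $(e-K)\cap(K-e)$ of the origin into itself, so its eigenvalues have modulus at most one. Since $M$ is similar to $\Phi(x)^{-1/2}X\Phi(x)^{-1/2}$, we obtain $X\preceq\Phi(x)$.

For a boundary point $x$, apply this to $X+\eta[e]\in\mathcal R(x+\eta e)$ and let $\eta\downarrow0$. $\square$

For the simplex, $\Phi(x)=\operatorname{diag}(x)$. For the spectraplex of positive semidefinite matrices $x$ with unit trace, $\Phi(x)$ is the operator $a\mapsto x^{1/2}ax^{1/2}$. For the ball $\{(1,\xi):|\xi|\le1\}$,

$$
\Phi(1,\xi)=\begin{pmatrix}1&\xi^\top\\ \xi&\gamma I+\xi\xi^\top/(1+\gamma)\end{pmatrix},\qquad\gamma=\sqrt{1-|\xi|^2}.
$$

**Corollary 1** *If $K$ is symmetric and $f'$ is a monotone lifting, then the RLT and RLT/SDP relaxations both have the optimal value of the convex problem*
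$$\max_{x\in P}\ f'(Q(x^{1/2}),x)+g(x).$$

*Proof* For $x\in P$ we have $xx^\top\in\mathcal R(x)$, so $\Phi(x)\succeq xx^\top$. This proves the equality of the values. By Lemma 1, $\Phi$ is concave for the order $\succeq$. Since $f'$ is concave and monotone, the objective is concave. $\square$

## 3 Substitution Rules over General Cones

We prove the converse of Theorem 1 by induction on $n$. Sections 3.1–3.4 carry out the induction step under the following assumption.

**Assumption 1** *We have $n\ge3$, every $\mathcal R(x)$ with $x\in K$ has a greatest element $\Phi(x)$, and every proper face of $K$ is symmetric in its linear span.*

An interior point $x$ is a sum of vectors $x_i\in K$ that span $\mathbb R^n$. Hence $\Phi(x)\succeq\sum_i[x_i]\succ0$ for $x\in\operatorname{int}K$.

Each proper face $F$ is the cone of squares of a Euclidean Jordan algebra whose trace is $h$ and whose primitive idempotents are the atoms in $F$. We use the following standard consequences of the spectral and Peirce decompositions [9, Chapters III–IV].

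- **(J1)** Every $y\in F$ is a positive combination of pairwise orthogonal atoms. This *spectral decomposition* is unique if its coefficients are distinct. The number of terms, $\operatorname{rank}y$, depends only on $\operatorname{face}(y)$ and increases strictly with that face.
- **(J2)** For distinct atoms $p,q\in F$, the set $P\cap\operatorname{face}(p+q)$ is an ellipsoid. Its center is $(p+q)/2$ exactly when $p$ and $q$ are orthogonal, so orthogonality does not depend on $F$. The atoms are orthogonal whenever $u(p)=1$ and $u(q)=0$ for some $u$ with $0\le u\le h$ on $F$.
- **(J3)** Let $p_1,\dots,p_s\in F$ be pairwise orthogonal atoms, and let $F'=\operatorname{face}(\sum_ip_i)$. The faces $\operatorname{face}(p_i+p_j)$, $i\le j$, together span $\operatorname{span}F'$. If $u_1,\dots,u_s\in K^*$ satisfy $u_i(p_j)=\delta_{ij}$, then $\sum_iu_i=h$ on $F'$.

We will find families of atoms that behave like Jordan frames, and we distinguish two cases by their size $r$. If $r=2$, a second-order argument shows that $P$ is an ellipsoid. If $r\ge3$, rotations within proper faces yield a spectral theorem for the whole space.

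### 3.1 Positive and Negative Parts

**Lemma 2** *Let $u_1,\dots,u_s\in K^*$ sum to $h$, and let $y_1,\dots,y_s\in K$ satisfy $u_i(y_j)=0$ for $i\ne j$. Then $\Phi(\sum_jy_j)u_i=y_i$ for all $i$.*

*Proof* Put $X=\Phi(\sum_jy_j)$, $Y=\sum_j[y_j]$ and $D=X-Y$. Then $D\succeq0$, $Dh=0$ and $Yu_i=y_i$. Hence
$$D(u_i,u_i)=-D(u_i,h-u_i)=-X(u_i,h-u_i)\le0,$$
and therefore $Du_i=0$. $\square$

We say that $(u,v)$ *separates* $y,z\in K$ if $u,v\in K^*$, $u+v=h$ and $v(y)=u(z)=0$. Consider the norm
$$\|w\|=\min\{h(y)+h(z):\ w=y-z,\ y,z\in K\}.$$
Its unit ball is $\mathbb B=\operatorname{conv}(P\cup-P)$. Its dual ball consists of the functionals $a=u-v$ with $u,v\in K^*$ and $u+v=h$. For such $a$ and for $w=y-z$,

$$
h(y)+h(z)-a(w)=2v(y)+2u(z).\tag{4}
$$

Thus $(u,v)$ separates $y,z$ if and only if $h(y)+h(z)=\|w\|=a(w)$.

**Lemma 3** *The following statements hold.*

1. *If $u,v\in K^*$ sum to $h$, then the spans of $F=K\cap v^\perp$ and $G=K\cap u^\perp$ meet only in $0$.*
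2. *Every $w\in\mathbb R^n$ has a unique decomposition $w=w^+-w^-$ into separated elements of $K$, and $w^\pm$ depend continuously on $w$.*
3. *The set $\Omega=\{w:\ w^+\ne0,\ w^-\ne0,\ w^++w^-\in\operatorname{int}K\}$ is open and non-empty.*

*Proof* Let $c$ lie in both spans, and take relative interior points $y$ of $F$ and $z$ of $G$. For small $\varepsilon>0$, apply Lemma 2 to both sides of $y+z=(y+\varepsilon c)+(z-\varepsilon c)$. This gives $y=y+\varepsilon c$, so $c=0$.

For the second statement, fix $a=u-v$ in the dual ball with $a(w)=\|w\|$. By (4), the separated decompositions of $w$ are the optimal ones, and $(u,v)$ separates all of them. The first statement gives uniqueness. Continuity follows from uniqueness and compactness.

It follows that $\Omega$ is open. To find an element, we use the classical construction of an affine diameter through a given point [12]. Let $x$ be a relative interior point of $P$, and let $t>0$ be maximal with $x-t(P-x)\subseteq P$. For some $z\in P$, the point $y=x-t(z-x)$ lies on $\partial K$. Choose $v\in K^*\setminus\{0\}$ with $v(y)=0$. Then
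$$0\le v(x-t(k-x))=t(v(z)-v(k))\qquad\forall k\in P.$$
Scale $v$ so that $v(z)=1$. Then $(h-v,v)$ separates $y$ and $tz$. Since $y+tz=(1+t)x$, we have $y-tz\in\Omega$. $\square$

For $w\in\Omega$, both $w^+$ and $w^-$ lie in proper faces. Subtracting spectral decompositions of the two gives a *spectral decomposition* of $w$, with signed coefficients. We put
$$\operatorname{rank}w=\operatorname{rank}w^++\operatorname{rank}w^-,\qquad E(w)=\operatorname{span}\operatorname{face}(w^+)\oplus\operatorname{span}\operatorname{face}(w^-).$$
Multiplying the coefficients by arbitrary positive numbers preserves these objects, the separating pairs and membership in $\Omega$.

**Definition 3** A point $w\in\Omega$ is *regular* if there are a pair $(u,v)$ separating $w^+,w^-$ and a constant $C$ such that

$$
\operatorname{dist}(k,E(w))^2\le C\,u(k)\,v(k)\qquad\forall k\in K.\tag{5}
$$

By (5), both $K\cap v^\perp$ and $K\cap u^\perp$ lie in $E(w)$. The first statement of Lemma 3 then gives

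$$
K\cap v^\perp=\operatorname{face}(w^+),\qquad K\cap u^\perp=\operatorname{face}(w^-).\tag{6}
$$

We obtain regular points from the farthest-point argument that underlies the theorems of Straszewicz and Asplund [3].

**Lemma 4** *Let $w_0\in\Omega$ be a local minimizer of $\dim E(\cdot)$. Then $w_0$ is a limit of regular points $w$ with $\dim E(w)=\dim E(w_0)$.*

*Proof* Assume that $\|w_0\|=1$. Choose a subspace $W$ of dimension $n+1-\dim E(w_0)$ with $W\cap E(w_0)=\mathbb Rw_0$, and put $S=\mathbb B\cap W$.

The point $w_0$ is extreme in $S$. Indeed, if $w_0\pm c\in S$, then the optimal decompositions of these two points add up to an optimal decomposition of $2w_0$. By uniqueness, $c\in E(w_0)\cap W=\mathbb Rw_0$, and hence $c=0$.

Fix a small $\varepsilon>0$. By extremality, $w_0$ can be strictly separated from the convex hull of $S_\varepsilon=\{k\in S:|k-w_0|\ge\varepsilon\}$. So there is a linear functional $\ell$ such that $\varphi(k)=|k-w_0|^2+\ell(k-w_0)$ is negative on $S_\varepsilon$. A maximizer $w$ of $\varphi$ over $S$ satisfies $|w-w_0|<\varepsilon$. With $\ell'=\nabla\varphi(w)$, it also satisfies $|k-w|^2\le\ell'(w-k)$ for all $k\in S$.

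Taking $k=0$ shows that $\ell'(w)>0$. The functional $\ell'/\ell'(w)$ has maximum one over $S$, attained at $w$. By the Hahn–Banach theorem, its restriction to $W$ extends to some $a=u-v$ in the dual ball. Then $a(w)=\|w\|=1$ and

$$
|k-w|^2\le\ell'(w)\,(1-a(k))\qquad\forall k\in S.\tag{7}
$$

Put $E_0=E(w)\cap a^\perp$. For small $d\in E_0$, the point $w+d$ is a difference of two elements separated by $(u,v)$, so $\|w+d\|=1$. Thus (7) gives $E_0\cap W=\{0\}$, and hence $\dim E(w)\le\dim E(w_0)$. By local minimality, equality holds and $\mathbb R^n=E_0\oplus W$.

Write $k\in\mathbb B$ as $k=d+k'$ with $d\in E_0$ and $k'\in W$. For a small $\theta>0$ that does not depend on $k$,
$$(1-\theta)w+\theta k'=(1-\theta)\Big(w-\frac{\theta}{1-\theta}d\Big)+\theta k\in S.$$
Now (7) yields
$$\operatorname{dist}(k,E(w))^2\le|k'-w|^2\le\theta^{-1}\ell'(w)(1-a(k)).$$
Apply this to $k$ and $-k$ for $k\in P$. The last factor equals $2v(k)$ and $2u(k)$, respectively. Since $\min\{u(k),v(k)\}\le2u(k)v(k)$ on $P$, we obtain (5) on $P$, and by homogeneity on $K$. $\square$

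### 3.2 Frames

Let $r\ge2$ be the least rank of a point of $\Omega$, and let $\Omega_r$ be the set of points of $\Omega$ with this rank.

**Definition 4** A *frame* is a tuple of $r$ atoms $p_1,\dots,p_r$ such that $\sum_ip_i\in\operatorname{int}K$ and there are $u_1,\dots,u_r\in K^*$ with $\sum_iu_i=h$ and $u_i(p_j)=\delta_{ij}$.

Suppose that $w_\nu\to w\in\Omega_r$, and fix spectral decompositions $w_\nu=\sum_i\lambda_{i\nu}q_{i\nu}$. After passing to a subsequence, the number of terms and their signs are constant, and $\lambda_{i\nu}\to\lambda_i$ and $q_{i\nu}\to q_i\in P$. A *subsum* of $w_\nu$ is a sum of some or all of its terms. By (J1), a proper subsum $w'\in\Omega$ has $\dim E(w')<\dim E(w_\nu)$.

**Lemma 5** *In this setting, the following statements hold.*

1. *For large $\nu$, some subsum of $w_\nu$ lies in $\Omega_r$.*
2. *Suppose that the spectral coefficients of $w$ are distinct, and that for each $\nu$ the atoms of every subsum of $w_\nu$ in $\Omega_r$ form a frame. Then every $q_i$ with $\lambda_i\ne0$ occurs in the spectral decomposition of $w$ with the sign of $\lambda_i$, and the atoms of that decomposition form a frame.*

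*Proof* By continuity, $w^+=\sum_{\lambda_i>0}\lambda_iq_i$. Select indices with $\lambda_i>0$ one at a time, so that the face generated by the sum of the selected $q_i$ grows strictly at each step. Stop when this face is $\operatorname{face}(w^+)$. By (J1), this takes at most $\operatorname{rank}w^+$ steps. Proceed likewise for $w^-$.

The selected $q_i$ have their sum in $\operatorname{int}K$. For large $\nu$, the corresponding subsum of $w_\nu$ therefore lies in $\Omega$. It has at most $r$ terms, and hence exactly $r$. This proves the first statement.

It also shows that every step raises the rank by exactly one, however the selection is made. Any $q_i$ with $\lambda_i\neq0$ can be selected first among those of its sign, so it is an atom. Consequently, any two distinct such points of the same sign can be selected first and second.

Under the hypothesis of the second statement, the selected $q_{i\nu}$ form a frame. Its functionals lie in the compact set $K^*\cap(h-K^*)$. Passing to the limit shows that the selected $q_i$ form a frame as well. By (J2), any two distinct points $q_i$ whose limiting coefficients are non-zero and of the same sign are therefore orthogonal. After merging equal atoms, $\sum_{\lambda_i\ne0}\lambda_iq_i$ is a spectral decomposition of $w$. Uniqueness in (J1) completes the proof. $\square$

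**Proposition 2** *The atoms of every spectral decomposition of every $w\in\Omega_r$ form a frame. Moreover, $\Omega_r$ contains a regular point.*

*Proof* Suppose first that $w$ is regular, with the pair $(u,v)$. Let $p_1,\dots,p_s$ be the atoms with positive coefficients and $p_{s+1},\dots,p_r$ the others. Put $y=\sum_{i\le s}p_i$, $z=\sum_{i>s}p_i$ and $X=\Phi(y+z)\succ0$.

Each point $\sum_{j\ne i}p_j$ lies on $\partial K$. This follows from the minimality of $r$ if both signs remain, and otherwise the point lies in one of the faces (6). Hence there is $u_i\in K^*$ with $u_i(p_j)=\delta_{ij}$.

By Lemma 2, $Xu=y$ and $Xv=z$. For $i\le s$, we have $Xu_i\in K$ and $v(Xu_i)=u_i(z)=0$. So $Xu_i\in\operatorname{face}(y)$ by (6). The functional $\sigma=u-\sum_{i\le s}u_i$ thus satisfies $X\sigma\in\operatorname{span}\operatorname{face}(y)$, and it vanishes on this span by (J3). Therefore $X(\sigma,\sigma)=0$, and $\sigma=0$. In the same way, $v=\sum_{i>s}u_i$. So the $p_i$ form a frame.

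For general $w\in\Omega_r$, we use strong induction on $\dim E(w)$. We may rescale the coefficients so that they are distinct. If $w$ is not a local minimizer of $\dim E(\cdot)$, choose $w_\nu\to w$ of smaller dimension. Otherwise, use Lemma 4 to choose regular $w_\nu\to w$ of the same dimension. In both cases, every subsum of $w_\nu$ in $\Omega_r$ either has dimension less than $\dim E(w)$ or is regular. Its atoms therefore form a frame, and the second statement of Lemma 5 applies.

Finally, let $w$ minimize $\dim E(\cdot)$ over $\Omega_r$. By the first statement of Lemma 5, it is a local minimizer over $\Omega$. Lemma 4 gives regular $w_\nu\to w$ of the same dimension. Along a subsequence, each $w_\nu$ has a subsum in $\Omega_r$. By the choice of $w$, this subsum is not proper. Hence $w_\nu\in\Omega_r$. $\square$

### 3.3 Frames of Size Two

We use Alexandrov's theorem: a finite convex function on $\mathbb R^n$ has a second-order Taylor expansion at almost every point [8, §6.4].

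**Proposition 3** *If $r=2$, then $K$ is isomorphic to a second-order cone.*

*Proof* Take a regular point of $\Omega_2$. By (6), its functional $u$ has a unique maximizer and a unique minimizer over $P$, and their sum lies in $\operatorname{int}K$. Choose $a$ close to $u$ such that the support function of $P$ has second-order expansions at both $a$ and $-a$. The maximizer $p$ and the minimizer $q$ of $a$ are then unique, and $p+q\in\operatorname{int}K$.

Redefine $u=(a-a(q)h)/(a(p)-a(q))$ and $v=h-u$. Choose coordinates in which $p=u$ and $q=v$ are the first two unit vectors, and let $T$ be the span of the other unit vectors. For $\sigma,\tau\in T$, put

$$
\begin{aligned}
\alpha(\sigma)&=\max_{k\in P}(-u-\sigma)(k)=\sigma^\top A\sigma+o(|\sigma|^2),& u_\sigma&=u+\sigma+\alpha(\sigma)h,\\
\beta(\tau)&=\max_{k\in P}(\tau-v)(k)=\tau^\top B\tau+o(|\tau|^2),& v_\tau&=v-\tau+\beta(\tau)h,
\end{aligned}
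$$

where $A$ and $B$ are symmetric. The vectors $u_\sigma$ and $v_\tau$ lie on $\partial K^*$. For small $\sigma$ and $\tau$, they span all boundary rays near $u$ and $v$.

*Step 1: the matrix $\Phi(\lambda p+\mu q)$.* Fix $\lambda,\mu>0$. By Lemma 2,
$$X:=\Phi(\lambda p+\mu q)=X_0+D,\qquad X_0=\lambda pp^\top+\mu qq^\top,$$
where $D$ is supported on $T$ and is positive definite there. We have
$$0\le X(u_\sigma,v_\tau)=H(\sigma,\tau)+o(|\sigma|^2+|\tau|^2),\qquad H(\sigma,\tau)=\mu\sigma^\top A\sigma+\lambda\tau^\top B\tau-\sigma^\top D\tau.$$
Hence $H\succeq0$. Since $D\succ0$, this forces $A,B\succ0$.

By convexity, $\alpha$ and $\beta$ then vanish only at $0$. So the only elements of $K^*$ vanishing at $q$ are the multiples of $u$, and the only ones vanishing at $p$ are the multiples of $v$. It follows that $X_0$ is positive on every pair of rays of $K^*$ except those spanned by $(u,v)$ and $(v,u)$.

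We claim that $\{\sigma+\tau:(\sigma,\tau)\in\ker H\}=T$. Otherwise there are $c\in T\setminus\{0\}$ and $\kappa>0$ such that $(c^\top(\sigma+\tau))^2\le\kappa H(\sigma,\tau)$ for all $\sigma,\tau$. Put $d=p-q$, fix $\delta\in(0,\frac12]$, and consider
$$X'=(1-\delta)X+\delta X_0+\varepsilon(dc^\top+cd^\top)-\kappa\varepsilon^2dd^\top.$$
Then $X'h=Xh$. For $(\sigma,\tau)$ in a neighborhood of $0$ that does not depend on $\varepsilon$, the term $\delta(\mu\sigma^\top A\sigma+\lambda\tau^\top B\tau)$ absorbs the Taylor remainders. There,
$$X'(u_\sigma,v_\tau)\ge\tfrac12H(\sigma,\tau)-\varepsilon c^\top(\sigma+\tau)+\kappa\varepsilon^2\ge0.$$
By symmetry of $X'$, this handles the pairs near both $(u,v)$ and $(v,u)$. On the remaining pairs of unit vectors in $\partial K^*$, the form $(1-\delta)X+\delta X_0$ has a positive lower bound, by compactness. Since $\partial K^*$ generates $K^*$, we conclude that $X'\in\mathcal R(\lambda p+\mu q)$ for small $\varepsilon>0$.

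As $X$ is greatest, $X-X'\succeq0$. Evaluating this form on $u$ and $c$ gives
$$\begin{pmatrix}\kappa\varepsilon^2&-\varepsilon|c|^2\\-\varepsilon|c|^2&\delta c^\top Dc\end{pmatrix}\succeq0,$$
so $|c|^4\le\kappa\delta\,c^\top Dc$. This fails for small $\delta$, which proves the claim.

By the claim, $\dim\ker H\ge\dim T$. The Schur complement of $\mu A$ in $H$ therefore vanishes, that is, $DA^{-1}D=4\lambda\mu B$. This is the equation of a matrix geometric mean. It has a unique positive definite solution, because it determines the square of $A^{-1/2}DA^{-1/2}$. Hence, for all $\lambda,\mu>0$,
$$D=\sqrt{\lambda\mu}\,D_1,\qquad\text{where }D_1\succ0\text{ and }D_1A^{-1}D_1=4B.$$

*Step 2: an inscribed second-order cone.* As $s\downarrow0$, the points $s^{-2}\Phi(s^2p+q)u_{s\sigma}\in K$ tend to $p+D_1\sigma+(\sigma^\top A\sigma)q$. With $t=D_1\sigma$, this limit is $p+t+\frac14(t^\top B^{-1}t)q$. Hence $K$ contains
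$$L=\{\xi p+\eta q+t:\ \xi,\eta\ge0,\ t\in T,\ t^\top B^{-1}t\le4\xi\eta\}.$$
Evaluating $u_\sigma$ at $q-2B\sigma+(\sigma^\top B\sigma)p\in L$ gives $\alpha(\sigma)(1+\sigma^\top B\sigma)\ge\sigma^\top B\sigma$. Thus $A\succeq B$. Exchanging the roles of $p$ and $q$ gives $A=B$, and so $D_1=2A$.

Change coordinates in $T$ so that $A=I/2$. Then $h=p+q$ and $\Phi(h)=I$. The cone $L$ is self-dual, with base $\{h+\zeta:\zeta\perp h,\ |\zeta|^2\le2\}$, and $K^*\subseteq L\subseteq K$.

*Step 3: equality.* Suppose that $h+\theta\notin K^*$ for some $\theta\perp h$ with $|\theta|^2=2$. Two points of the above base are orthogonal only if they are $h\pm\zeta$ with $|\zeta|^2=2$. If both lie in $K^*$, then $\zeta\ne\pm\theta$. By compactness, there is $\gamma<2$ such that $(\theta^\top\zeta)^2<2\gamma$ for all these $\zeta$.

Let $N=\theta\theta^\top-\gamma\Pi$, where $\Pi$ is the orthogonal projection onto $h^\perp$. Then $Nh=0$, and $N$ is positive on every orthogonal pair of base points in $K^*$. By compactness, $I+\varepsilon N\in\mathcal R(h)$ for small $\varepsilon>0$. However, $N(\theta,\theta)=4-2\gamma>0$, which contradicts the fact that $I$ is greatest. Hence $K^*=L=K$. $\square$

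### 3.4 Frames of Size at Least Three

We call a frame *spanning* if the faces $\operatorname{face}(p_i+p_j)$ together span $\mathbb R^n$.

**Lemma 6** *If $r\ge3$ and $w\in\Omega_r$ is regular, then the frame of every spectral decomposition of $w$ is spanning.*

*Proof* Replacing $w$ by $-w$ if necessary, we may assume that the atoms with positive coefficients are $p_1,\dots,p_s$ with $s\ge2$. We may also assume that the coefficients are distinct. Let $(u,v)$ be as in (5), and put
$$y=w^+,\quad z=w^-,\quad x=y+z,\quad F=\operatorname{face}(y),\quad G=\operatorname{face}(z),\quad E=E(w).$$

Suppose that $b\ne0$ vanishes on all faces $\operatorname{face}(p_i+p_j)$. Every proper subfamily of the frame lies in a proper face and is pairwise orthogonal by (J2). By (J3), $b$ therefore vanishes on $E$, and on $\operatorname{face}(p_i+z)$ for each $i\le s$. We will show that $\Phi(\cdot)(b,b)$ stays bounded away from zero along a segment ending at one of the points $p_i+z$, contrary to Lemma 1. Below, $C$ denotes constants that do not depend on $\mu$, $\varepsilon$ or $\eta$.

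*Step 1: transversal moves.* Put $T=\Phi(x)E^\perp$. Since $\Phi(x)\succ0$, we have $\mathbb R^n=E\oplus T$. By Lemma 2, $u$ and $v$ vanish on $T$.

For $\sigma\in E^\perp$, inequality (5) and the arithmetic-geometric mean inequality show that $u+\sigma+C|\sigma|^2v$ and $v+\sigma+C|\sigma|^2u$ lie in $K^*$. Applying $\Phi(x)$, we find a constant $C_0$ such that

$$
y+t+C_0|t|^2z\in K,\qquad z+t+C_0|t|^2y\in K\qquad\forall t\in T.\tag{8}
$$

*Step 2: moving a single atom.* Let $c\in T$ be the multiple of $\Phi(x)b$ with $b(c)=1$. For $\mu,\varepsilon>0$, put $w_\varepsilon=y-\mu z+\varepsilon c$. By (8), $\|w_\varepsilon\|\le h(y)+\mu h(z)+C\varepsilon^2$, whereas $(u-v)(w_\varepsilon)=h(y)+\mu h(z)$. So (4) gives
$$v(w_\varepsilon^+)+u(w_\varepsilon^-)\le C\varepsilon^2.$$
As $\varepsilon\downarrow0$, we have $w_\varepsilon^-\to\mu z$, and (5) gives $b(w_\varepsilon^-)^2\le C\varepsilon^2(\mu+o(1))$. Fix $\mu$ sufficiently small. Since $b(w_\varepsilon)=\varepsilon$, we then have $b(w_\varepsilon^+)\ge\varepsilon/2$ for small $\varepsilon$.

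Pass to a sequence $\varepsilon\downarrow0$ along which spectral decompositions of $w_\varepsilon$ converge termwise. Each positive term $\lambda q$ satisfies $\lambda v(q)\le C\varepsilon^2$, and hence $(\lambda b(q))^2\le C\lambda\varepsilon^2$ by (5). The terms whose coefficients tend to zero thus contribute only $o(\varepsilon)$ to $b(w_\varepsilon^+)$. By Proposition 2 and Lemma 5, the atom of every other positive term tends to one of $p_1,\dots,p_s$. After passing to a further subsequence and relabeling, we obtain atoms $q_\varepsilon$ and a constant $\gamma>0$ with
$$q_\varepsilon\to p_1,\qquad v(q_\varepsilon)\le C\varepsilon^2,\qquad b(q_\varepsilon)\ge\gamma\varepsilon.$$

*Step 3: the contradiction.* Write $q_\varepsilon=k_F+k_G+t$ with $k_F\in\operatorname{span}F$, $k_G\in\operatorname{span}G$ and $t\in T$. Then $k_F\to p_1$, $k_G\to0$ and $b(t)=b(q_\varepsilon)$, and (5) gives $|t|\le C\varepsilon$. By (8), the point $z_\varepsilon=z-t+C_0|t|^2y$ lies in $K$.

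Fix $\eta>0$ and put $x_\eta=p_1+z+\eta x$. We have $x_\eta=q_\varepsilon+z_\varepsilon+y'+z'$, where
$$y'=p_1-k_F+(\eta-C_0|t|^2)y,\qquad z'=\eta z-k_G.$$
Since $y$ and $z$ are relative interior points of $F$ and $G$, we have $y'\in F$ and $z'\in G$ for small $\varepsilon$. Hence
$$Y=[q_\varepsilon]+[z_\varepsilon]+[y']+[z']\in\mathcal R(x_\eta).$$
The last two terms contribute nothing to $Y(u,v)$ or $Y(u,b)$. For small $\varepsilon$, therefore,
$$Y(u,v)\le v(q_\varepsilon)+u(z_\varepsilon)\le C\varepsilon^2,\qquad Y(u,b)=\Big(u(q_\varepsilon)-\frac{u(z_\varepsilon)}{h(z_\varepsilon)}\Big)b(q_\varepsilon)\ge\frac{\gamma\varepsilon}2.$$

The matrix $D=\Phi(x_\eta)-Y$ satisfies $D\succeq0$ and $Dh=0$. Lemma 2 gives $\Phi(x_\eta)u=p_1+\eta y\in F$. Hence $D(u,u)=-D(u,v)=Y(u,v)$ and $D(u,b)=-Y(u,b)$. By $Y\succeq0$ and the Cauchy–Schwarz inequality,
$$\Phi(x_\eta)(b,b)\ge D(b,b)\ge\gamma^2/(4C).$$
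This bound does not depend on $\eta$. Letting $\eta\downarrow0$, we obtain $X\in\mathcal R(p_1+z)$ with $X(b,b)>0$. But $b$ vanishes on $\operatorname{face}(p_1+z)$, which contradicts the second statement of Lemma 1. $\square$

**Proposition 4** *If $r\ge3$, then $K$ is symmetric.*

*Proof* By Proposition 2 and Lemma 6, a spanning frame exists. Let $e$ be its sum, and choose coordinates in which $\Phi(e)=I$. Then $h=e$ and $K^*\subseteq K$. By Lemma 2, every frame with sum $e$ has $u_i=p_i$. It is therefore orthonormal and contained in $K^*$.

*Step 1: rotations.* Take a frame with sum $e$ and indices $i\ne j$. Put
$$F_{ij}=\operatorname{face}(p_i+p_j),\qquad V_{ij}=\operatorname{span}F_{ij}\cap\{p_i,p_j\}^\perp,$$
and let $\pi_{ij}$ be the orthogonal projection onto $V_{ij}$. The point $w_{ij}=p_i+p_j-\sum_{l\ne i,j}p_l$ belongs to $\Omega_r$.

Let $q$ be any atom of $F_{ij}$. By (J2), replacing $(p_i,p_j)$ with $(q,\,p_i+p_j-q)$ gives another spectral decomposition of $w_{ij}$. By Proposition 2, it gives another frame with sum $e$, which we call a *rotation* of the first. In particular, $q\in K^*$ and $|q|=1$. The relative boundary of the ellipsoid $P\cap F_{ij}$ thus lies on the unit sphere. Since $h=p_i+p_j$ on $F_{ij}$, it follows that

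$$
F_{ij}=\{\xi p_i+\eta p_j+t:\ \xi,\eta\ge0,\ t\in V_{ij},\ |t|^2\le2\xi\eta\}.\tag{9}
$$

This cone is contained in $K^*$ and is self-dual in its span. Consequently,

$$
|\pi_{ij}k|^2\le2\,p_i(k)\,p_j(k)\qquad\forall k\in K.\tag{10}
$$

If $\{l,m\}\ne\{i,j\}$, then $p_i$ or $p_j$ vanishes on $F_{lm}$, and so does $\pi_{ij}$ by (10). The lines $\mathbb Rp_i$ and the spaces $V_{ij}$ are therefore mutually orthogonal. The frame is spanning exactly when

$$
\mathbb R^n=\bigoplus_i\mathbb Rp_i\ \oplus\ \bigoplus_{i<j}V_{ij}.\tag{11}
$$

*Step 2: the set $\mathcal F$ of spanning frames with sum $e$.* Take a frame in $\mathcal F$, and put $u=p_i+p_j$ and $v=e-u$. By (10) and (11),
$$\operatorname{dist}(k,E(w_{ij}))^2\le\sum_{l\in\{i,j\}}\sum_{m\notin\{i,j\}}|\pi_{lm}k|^2\le2u(k)v(k)\qquad\forall k\in K.$$
So $w_{ij}$ is regular, and Lemma 6 shows that $\mathcal F$ is closed under rotations.

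The set $\mathcal F$ is also compact. Given a sequence in $\mathcal F$, pass to a subsequence along which all $p_i$ and $\pi_{ij}$ converge. The limit vectors are orthonormal, lie in $P\cap K^*$ and sum to $e$. Relations (10) and (11) hold for the limit projections and their ranges. They show that $p_i$ is the only point of $P$ at which all $p_j$ with $j\ne i$ vanish. So each $p_i$ is an atom, and the limit is a frame. By (9), we have $p_i+p_j\pm t\in K$ for every unit vector $t$ in the range of the limit of $\pi_{ij}$. Hence the limit frame is spanning.

*Step 3: self-duality.* We follow the idea of Jacobi's eigenvalue method. Given $w\in\mathbb R^n$, maximize $\sum_ll\cdot p_l(w)$ over $\mathcal F$. For a unit vector $t\in V_{ij}$, rotate the optimal frame using the atom
$$q(\theta)=\cos^2\!\theta\;p_i+\sin^2\!\theta\;p_j+\sqrt2\sin\theta\cos\theta\;t.$$
The derivative of the objective at $\theta=0$ is $\sqrt2(i-j)t^\top w$, and it must vanish. By (11), $w=\sum_ip_i(w)p_i$. If $w\in K$, then the coefficients are non-negative, so $w\in K^*$. Thus $K=K^*$.

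*Step 4: homogeneity.* Let $x\in\operatorname{int}K$. By Step 3, $x=\sum_i\lambda_ip_i$ for a frame in $\mathcal F$, with $\lambda_i=p_i(x)>0$. The matrix $X=\Phi(x)$ maps $K$ into $K$, and $Xp_i=\lambda_ip_i$ by Lemma 2. Hence $X$ maps $F_{ij}$ into $\operatorname{face}(\lambda_ip_i+\lambda_jp_j)=F_{ij}$. Being symmetric, it leaves $V_{ij}$ invariant.

Let $t\in V_{ij}$ be a unit eigenvector of $X$ with eigenvalue $\kappa$. Applying $X$ to $p_i+p_j+\sqrt2t\in F_{ij}$ and using (9) gives $\kappa\le\sqrt{\lambda_i\lambda_j}$. On the other hand, (9) and (10) show that
$$\sum_l\lambda_lp_lp_l^\top+\sqrt{\lambda_i\lambda_j}\,\pi_{ij}\in\mathcal R(x).$$
Since $X$ is greatest, $\kappa\ge\sqrt{\lambda_i\lambda_j}$. Therefore
$$\Phi(x)=\sum_i\lambda_ip_ip_i^\top+\sum_{i<j}\sqrt{\lambda_i\lambda_j}\,\pi_{ij}.$$
The same formula applies to $\sum_i\lambda_i^{-1}p_i$. It shows that $\Phi(x)^{-1}=\Phi(\sum_i\lambda_i^{-1}p_i)$, which also maps $K$ into $K$. So $\Phi(x)$ is an automorphism of $K$ that takes $e$ to $x$. $\square$

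### 3.5 The Characterization

**Theorem 2** *Let $K\subseteq\mathbb R^n$ be a proper cone and $h\in\operatorname{int}K^*$. The region $P$ has a substitution rule for the relaxation (3) if and only if $K$ is symmetric. If $K$ is not symmetric, then no single map $\Phi$ works even for all the quadratic instances of Proposition 1.*

*Proof* By Proposition 1 and Theorem 1, it remains to show that $K$ is symmetric whenever every $\mathcal R(x)$ has a greatest element. We use induction on $n$. For $n\le2$, every proper cone is isomorphic to an orthant.

Let $n\ge3$, let $F$ be a proper face, and let $\Pi$ be the orthogonal projection onto its span. Since $F=K\cap\operatorname{span}F$, the cone $\Pi K^*$ is dense in the dual of $F$ within that span. By the second statement of Lemma 1, for $x\in F$ the set $\mathcal R(x)$ therefore coincides with the set (2) formed from $F$ and $\Pi h$. By induction, $F$ is symmetric. So Assumption 1 holds, and Propositions 3 and 4 complete the proof. $\square$

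**Corollary 2** *A polytope has a substitution rule if and only if it is a simplex. A strictly convex body has one if and only if it is an ellipsoid.*

*Proof* Simplices and ellipsoids are bases of symmetric cones. Conversely, let $K$ be symmetric and fix a Jordan frame. If $P$ has finitely many atoms, then all off-diagonal Peirce spaces vanish, so $P$ is a simplex. If $P$ is strictly convex, then the rank is at most two, since otherwise two elements of the frame would span a boundary segment. In that case $P$ is an ellipsoid. $\square$

Redundancy of the LMI is a weaker property than the existence of a substitution rule. It holds for the square by [14, Corollary 3], although the square has no substitution rule.

## Appendix A Cartesian Product of Two Bases

We extend [14, Theorem 2 and Corollary 3] from simplices to bases of symmetric cones. Let $P_i$ be the base of a symmetric cone $K_i$ defined by $h_i$, with sets $\mathcal R_i$ and greatest elements $\Phi_i$, $i=1,2$. The RLT relaxation over $(x,y)\in P_1\times P_2$ has the matrix variable
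$$W=\begin{pmatrix}X&Z\\Z^\top&Y\end{pmatrix},\qquad X\in\mathcal R_1(x),\quad Y\in\mathcal R_2(y),\quad Zh_2=x,\quad Z^\top h_1=y,\quad ZK_2^*\subseteq K_1.$$

**Theorem 3** *For every monotone lifting and every concave $g$, this relaxation has an optimal solution with $X=\Phi_1(x)$ and $Y=\Phi_2(y)$. Its optimal value equals that of the RLT/SDP relaxation.*

*Proof* The feasible set is compact, by the argument of Lemma 1. Replacing the diagonal blocks of an optimal solution by $\Phi_1(x)$ and $\Phi_2(y)$ preserves feasibility and increases $W$ in the order $\succeq$. This proves the first statement.

Now apply Theorem 1 to the cone $K_1\times K_2$ with $h=(h_1,h_2)$. The greatest element at $(x,y)$ is block diagonal, with blocks $\Phi_1(x)$ and $\Phi_2(y)$. The matrix with zero diagonal blocks and off-diagonal blocks $Z$ and $Z^\top$ lies in the same set (2). Hence
$$\begin{pmatrix}\Phi_1(x)&-Z\\-Z^\top&\Phi_2(y)\end{pmatrix}\succeq0.$$
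Changing the sign of the second block of coordinates gives $W\succeq0$. For $a=(h_1,0)$, we have $Wa=(x,y)$ and $W(a,a)=1$. The Cauchy–Schwarz inequality gives $W\succeq(Wa)(Wa)^\top$, which is the LMI. $\square$
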